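# The Optimal Polynomial-Time Rate for Contextual Pricing with Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a seller with no demand model and limited computation can learn to price from logged purchase decisions. Each customer's valuation has a monotone hazard rate, but its distribution may otherwise depend arbitrarily on the features. Only the optimal price is assumed to be linear in the $d$ features. With unlimited computation, the best regret from $n$ observations is of order $n^{-1/3}$. We give a polynomial-time estimator with regret $\mathrm{poly}(d)\,n^{-1/5}$, up to logarithms. We also prove that no polynomial-time method has a better exponent, whatever loss function or policy class it uses, provided that local pseudorandom generators exist. When valuations are observed, the two exponents become $2/3$ and $1/3$. When the hazard rate condition is weakened to Myerson regularity, the problem remains statistically easy, but no polynomial-time method attains any polynomial rate under the same assumption. Along the way, we construct a nonconvex pricing loss whose stationary points all yield nearly optimal revenue.

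## 1 Introduction

Many firms record the features of each customer, the price offered, and whether a sale followed. They would like to turn these records into a better pricing policy. The records are observational: they reflect an earlier policy and reveal only one bit about each customer's willingness to pay.

One approach fits a demand model and then optimizes against it, so that errors in the model become errors in the prices. Biggs, Gao and Sun (2021) avoid this step by constructing unbiased loss functions that evaluate a policy directly on a discrete price ladder. They leave two questions for future work: how to treat continuous prices, and how to optimize the loss.

Optimization is the main obstacle. Revenue can collapse when a price is slightly too high, and beyond that point the loss is flat. No convex surrogate is consistent in general (Mohri and Muñoz Medina 2014). For monotone hazard rate (MHR) valuations, the convex surrogates of Biggs (2022) guarantee at best 77.2% of the optimal revenue. Direct methods with vanishing regret require a global solution of a nonconvex problem.

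We ask whether the optimal policy can be learned efficiently without a demand model, and at what rate. The table summarizes our answer when the optimal price is linear in the features. It omits logarithms and polynomial factors in $d$.

| Valuations | Data | Unlimited computation | Polynomial time |
|---|---|---|---|
| MHR | purchases | $n^{-1/3}$ | $n^{-1/5}$ |
| MHR | valuations | $n^{-2/3}$ | $n^{-1/3}$ |
| Regular | either | $n^{-1/3}$ or better | no polynomial rate |

All four MHR exponents are sharp. The lower bounds in the last column are conditional on a standard cryptographic assumption, and everything else is unconditional. Our contributions are as follows.

- **A tractable loss.** We smooth the inverse propensity loss and add a small penalty on the price. Over any convex policy class containing the optimal policy, every approximately stationary point is nearly optimal after a small markdown (Theorem 1).
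- **An efficient estimator.** We attain the two rates in the last column in $\tilde O(nd^2)$ arithmetic operations (Theorem 2). The features need only be bounded, valuations may have atoms, and the optimal price need only be approximately linear.
- **Matching computational lower bounds.** No efficient learner improves either exponent, even if it may output an arbitrary nonlinear policy (Theorem 4). Together with the statistical rates (Theorem 3), this determines the exponent lost to computation.
- **A separation between MHR and regular valuations.** These are the two standard shape conditions in pricing. The first permits efficient learning, and the second does not (Theorem 4).

## 2 Related Literature

The closest work designs loss functions for pricing. Mohri and Muñoz Medina (2014) treat valuation data, while Biggs et al. (2021) and Biggs (2022) treat purchase data. Biggs (2022) uses the same observation model and shape condition as we do. His constant-factor guarantee concerns the pointwise minimizer of a surrogate, whereas we require the policy class to contain the optimal policy and obtain vanishing regret.

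A second stream gives statistical guarantees without efficient optimization. Kallus and Zhou (2018) use kernel-smoothed inverse propensity scores for continuous treatments. Xu et al. (2026) obtain an $n^{-1/3}$ rate for distributionally robust offline pricing under Lipschitz noise, with an implementation that guarantees only a local optimum. Xu and Wang (2022) compete online with the best linear policy by enumerating exponentially many policies. Without features, the exponent $2/3$ for MHR valuations is due to Huang, Mansour and Roughgarden (2018). Our Theorem 3 uses standard arguments of this kind and serves as a benchmark. Efficient methods exist when the valuation is linear plus noise with a common distribution (e.g., Xu and Wang 2026). That assumption models the whole demand curve and is incomparable with ours.

Hardness results for linear pricing appear in Huchette et al. (2020), Liu, Paes Leme and Schneider (2020), and Huh and Kandasamy (2025). They concern finding the best *linear* policy on *arbitrary* data. Liu et al. also give an approximation scheme whose running time is exponential in $\mathrm{poly}(1/\varepsilon)$. Our lower bounds allow any output policy and hold on well-specified instances. To our knowledge, neither a polynomial-time polynomial rate nor a statistical–computational gap was known in our model.

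We borrow several ideas from other problems. For halfspaces with Massart noise, Diakonikolas et al. (2020) use a nonconvex loss with good stationary points, Chen et al. (2020) use cutting planes, and Diakonikolas et al. (2022) prove cryptographic hardness. Lee and Valiant (2016) cut ellipsoids with blurred gradients and note that blurring can reverse their direction. Pricing at the low end of an ellipsoid is from Cohen, Lobel and Paes Leme (2020). Treating the seed of a local generator as the unknown hypothesis follows Daniely and Vardi (2021).

## 3 Problem Formulation

### 3.1 Customer Valuations, Data, and Assumptions

A customer has features $X\in\mathbb R^d$ and a valuation $V\in[0,1]$. We take $d\ge2$, $X_1=1$ and $\|X\|\le B$, with Euclidean norms throughout. For all real $v$, define demand and revenue by
$$S_x(v)=\mathbb P(V\ge v\mid X=x),\qquad r_x(v)=vS_x(v).$$
Thus $r_x(v)=v$ for $v\le0$, and $r_x(v)=0$ for $v>1$. Let $p^*(x)\in[0,1]$ be a maximizer of $r_x$, taken to be $0$ if $V=0$ almost surely given $x$. Monotonicity of demand gives
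$$r_x(p^*(x))-r_x(v)\le p^*(x)-v\qquad\text{for }v\le p^*(x).\tag{1}$$
The regret of a possibly randomized policy $\pi$ is
$$\mathrm{Reg}(\pi)=\mathbb E\big[r_X(p^*(X))-r_X(\pi(X))\big].$$
We write $\mathrm{clip}$ for projection onto $[0,1]$, and we drop $x$ from the notation when it is fixed.

*Purchase data* are $n$ independent triples $(X,P,Y)$, where $P\in[0,1]$ is the logged price and $Y=\mathbf 1\{P\le V\}$. *Valuation data* are $n$ independent pairs $(X,V)$.

**Assumption 1 (Ignorability and overlap).** For purchase data, $P$ is independent of $V$ given $X$ and has a known density $\pi_0(p\mid X)\ge\kappa>0$ on $[0,1]$.

**Assumption 2 (MHR).** Each $S_x$ is log-concave on $\mathbb R$.

**Assumption 3 (Linear optimal price).** Some $\theta^*$ with $\|\theta^*\|\le B$ satisfies $|\theta^{*\prime}X-p^*(X)|\le\zeta$ almost surely.

The main case is $\zeta=0$. A distribution is *regular* if $1/S_x$ is convex, with the value $+\infty$ allowed. This is weaker than Assumption 2.

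**Example 1.** Let $V$ be uniform on $[l(x),\,2\theta^{*\prime}x]\subseteq[0,1]$, where $l(x)\le\theta^{*\prime}x$ is an arbitrary function. The mean valuation and the demand curve are as complicated as $l$, yet $p^*(x)=\theta^{*\prime}x$. The assumptions also allow a different family of distributions at every $x$.

Theorems 1 and 2 use Assumption 2 only through the next lemma, which is proved in Appendix A.

**Lemma 1.** *Under Assumption 2, $r$ is nonincreasing on $[p^*,\infty)$, and it is continuous and concave on $(-\infty,p^*]$. For $v<p^*$, its right derivative satisfies $\frac13\min\{p^*-v,1\}\le r'(v)\le1$.*

### 3.2 Loss Estimation with Continuous Prices

For $b>0$, let $K_b(u)=b^{-2}(b-|u-2b|)_+$ be the triangular density on $[b,3b]$. We evaluate a price after subtracting a random discount with this density.

**Definition 1 (Smoothed pricing loss).** For purchase data, let
$$\ell_b(p)=-\frac{K_b(p-P)\,PY}{\pi_0(P\mid X)}-\int K_b(p-v)\min\{v,0\}\,dv.$$
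For valuation data, let $\ell_b(p)=-\int K_b(p-v)\,v\,\mathbf 1\{v\le V\}\,dv$. In both cases, put $Z_b(p)=-\ell_b'(p)$.

The corresponding smoothed slope of a function $f$ is
$$D_bf(p)=\frac{d}{dp}\int K_b(p-v)f(v)\,dv=\frac1{b^2}\int_{p-2b}^{p-b}\big[f(v)-f(v-b)\big]\,dv.$$
We separate the rising and falling parts of revenue. With $r^\uparrow(v)=r(\min\{v,p^*\})$, define
$$a=D_br^\uparrow,\qquad c=D_b(r^\uparrow-r),\qquad m(p)=(p^*+3b-p)\,a(p),$$
so that $D_br=a-c$.

**Lemma 2.** *We have $0\le a\le1$, $c\ge0$, and:*

1. $(u-p)D_br(p)\ge m(p)-4b\,a(p)+b\,c(p)$ *for every* $u\in[p^*-b,p^*]$;
2. $m(p)\ge\frac13(p^*-p)_+\min\{(p^*-p)_+,1\}$;
3. $m(\tilde p)\ge(p-\tilde p)\,a(p)$ *whenever* $\tilde p\le p$.

*Proof.* The number $a(p)$ is an average of the derivative of $r^\uparrow$ over $[p-3b,p-b]$. By Lemma 1, it lies in $[0,1]$, is nonincreasing in $p$, and vanishes for $p\ge p^*+3b$. For $p\le p^*$, it is at least $\frac13\min\{p^*-p,1\}$. These facts give parts 2 and 3.

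The function $r^\uparrow-r$ is nondecreasing and vanishes up to $p^*$. Hence $c\ge0$, and $c(p)>0$ only if $p>p^*+b$. Therefore $(u-p)(a-c)\ge(p^*-b-p)a+bc$, which is part 1. ∎

**Lemma 3.** *For both kinds of data, $\mathbb E[\ell_b(p)\mid X]=-\int K_b(p-v)r(v)\,dv$ and $\mathbb E[Z_b(p)\mid X]=D_br(p)$. Moreover:*

- *for purchase data, $|Z_b|\le1+1/(\kappa b^2)$ and $\mathbb E[Z_b^2\mid X]\le2+4/(\kappa b^3)$;*
- *for valuation data, $|Z_b|\le\max\{1,1/b\}$ and $\mathbb E[Z_b(p)^2\mid X]\le1+(1+c(p))/b$.*

The proof is in Appendix B.

## 4 Loss Function without Bad Stationary Points

A policy that overprices every customer can have zero revenue and zero gradient. A small downward force removes such stationary points. For $0<\eta\le1/6$, define
$$L_\eta(\pi)=\mathbb E\big[\ell_{\eta^2}(\pi(X))+\eta\,\pi(X)\big].$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Pi$ be a convex set of bounded real functions containing $p^*$. Suppose that $\pi\in\Pi$ satisfies*
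$$\tfrac{d}{dt}L_\eta\big(\pi+t(\tilde\pi-\pi)\big)\big|_{t=0}\ge-\eta^2\qquad\text{for all }\tilde\pi\in\Pi.$$
*Then $\mathbb E|\pi(X)-p^*(X)|\le8\eta$, and the policy $\mathrm{clip}(\pi-3\sqrt\eta)$ has regret at most $9\sqrt\eta$.*

*Proof.* Put $\Delta=p^*(X)-\pi(X)$ and $D=D_{\eta^2}r_X(\pi(X))$. The smoothed slope is bounded, so we may differentiate under the expectation. Taking $\tilde\pi=p^*$ gives $\mathbb E[(D-\eta)\Delta]\le\eta^2$. By Lemma 2,
$$(D-\eta)\Delta\ \ge\ \tfrac13\Delta_+\min\{\Delta_+,1\}-\eta\Delta-4\eta^2\ \ge\ \eta|\Delta|-7\eta^2.$$
The last step uses $\Delta^2/3-2\eta\Delta\ge-3\eta^2$ when $0<\Delta\le1$, and $\eta\le1/6$ when $\Delta>1$. Hence $\mathbb E|\Delta|\le8\eta$.

By (1) and Markov's inequality, the regret is at most
$$3\sqrt\eta+\mathbb E|\Delta|+\mathbb P(\Delta<-3\sqrt\eta)\le3\sqrt\eta+8\eta+\tfrac83\sqrt\eta\le9\sqrt\eta.\qquad∎$$

Thus local optimization suffices. The resulting rate is slow, however, because regret $\varepsilon$ requires a bandwidth of order $\varepsilon^4$. We next show how to use a bandwidth proportional to $\varepsilon$.

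## 5 Cutting-Plane Estimator

Fix a target $\varepsilon\in(0,1)$, and set
$$F=\frac{\varepsilon}{2^{12}d^4},\qquad J=\lceil\log_2(1/F)\rceil,\qquad\gamma=\frac1{8dJ},\qquad h=\frac{\gamma}{2^{10}d^{5/2}}.$$
The estimator maintains an ellipsoid $\mathcal E=\{\mu+Az:\|z\|\le1\}$ of candidate parameters. For a customer $x$, define
$$\sigma=\|A'x\|,\qquad U=A'x/\sigma,\qquad I=\mathbf 1\{\sigma\ge\varepsilon\},\qquad W=I\min\{\sigma,1\}.$$
The candidate prices for this customer fill the interval $\mu'x\pm\sigma$. The indicator $I$ discards customers whose price is already resolved.

We examine the loss at *probes* near the center. Level $j\in\{0,\dots,J\}$ consists of $\Xi_j=\{\pm j\gamma e_i:i\le d\}$, and probe $\xi$ offers the price $p_\xi=(\mu+A\xi)'x$. The statistics we need are
$$g(\xi)=\mathbb E\big[I\,Z_{h\sigma}(p_\xi)\,U\big],\qquad y_{i,\pm}=\mathbb E\big[W\,\mathbf 1\{\pm U_i>0\}\,U\big],\qquad\bar w=\mathbb E[W].$$

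**Definition 2 (Cutting-plane estimator).** Start from the ball of radius $2B$ about the origin. In each round, compute the sample means $\hat g(\xi)$, $\hat y_{i,\pm}$ and $\hat w$ on a fresh batch of data.

1. If $\hat w\le2\varepsilon$, return the policy $\hat\pi(x)=\mathrm{clip}(\mu'x-\|A'x\|)$.
2. Let $\hat\Phi=\max_j\max_{\xi\in\Xi_j}2^{-j}\|\hat g(\xi)\|$. If $\hat\Phi\ge F$, set $u=\hat g(\xi)/\|\hat g(\xi)\|$ at a maximizing probe. Otherwise, set $u=-\hat y/\|\hat y\|$, where $\hat y$ is the longest of the vectors $\hat y_{i,\pm}$.
3. Update the ellipsoid by
$$\mu\leftarrow\mu+\frac{Au}{2d+2},\qquad A\leftarrow A\left[\frac{2d+1}{2d+2}\,uu'+\sqrt{\frac{d^2-1/4}{d^2-1}}\,(\mathrm{Id}-uu')\right].$$

Below, $\tilde O$ hides polynomial factors in $\log(dBn/(\varepsilon\delta))$.

**Theorem 2.** *Let Assumptions 1–3 hold with $\zeta\le h\varepsilon/4$. With probability at least $1-\delta$, the cutting-plane estimator has regret at most $9\varepsilon$ using*
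$$n=\tilde O\!\left(\frac{d^{45/2}}{\kappa\,\varepsilon^5}\right)\text{ purchase observations}\qquad\text{or}\qquad n=\tilde O\!\left(\frac{d^{31/2}}{\varepsilon^3}\right)\text{ valuations}.$$
*It performs $\tilde O(nd^2)$ arithmetic operations.*

Solving for $\varepsilon$, the regret from purchase data is $\tilde O\big(d^{9/2}(\kappa n)^{-1/5}+d^{7/2}\zeta\big)$. We have not optimized the powers of $d$.

The proof is in Appendix C. Its main difficulty is the error term $4b\,a(p)$ in Lemma 2. This term is linear in the bandwidth, while the signal $m(p)$ can be quadratic in the price error. Part 3 of the lemma shows that a large error at one level of probes forces a much larger gradient at a later level. The weights $2^{-j}$ therefore select a probe whose gradient dominates its error. If every gradient is small, few customers are substantially underpriced, and this fact supplies a cut by itself.

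## 6 Relationship between Statistical and Computational Rates

### 6.1 Rates with Unlimited Computation

**Theorem 3.** *Let Assumptions 1 and 3 hold with $\zeta=0$, and put $\Lambda=d\log(5B^2n)+\log(2/\delta)$. With probability at least $1-\delta$, exhaustive search attains regret*

- $O\big((\Lambda/(\kappa n))^{1/3}\big)$ *from purchase data, with no shape condition;*
- $O\big((\Lambda/n)^{2/3}\big)$ *from valuation data, under Assumption 2.*

*Conversely, every learner has regret $\Omega(n^{-1/3})$ and $\Omega(n^{-2/3})$, respectively, with probability at least $0.45$ on some MHR instance with constant features and uniform logged prices.*

The proof is in Appendix D.

### 6.2 Lower Bounds for Efficient Learners

A learner is *efficient* if it runs in polynomial time and outputs a policy that can be evaluated in polynomial time. The policy may be nonlinear and randomized.

We use the main assumption of Daniely and Vardi (2021), which concerns the generator of Goldreich (2000). Their paper reviews the evidence for it. For a string $s$ and a tuple of indices $e$, write $s_e$ for the corresponding tuple of bits.

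**Assumption 4 (Local pseudorandom generators).** For every constant $t>1$, there are $k$ and $\Psi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\nu^t$ independent, uniform, ordered $k$-tuples of distinct indices in $\{1,\dots,\nu\}$. In the *planted* case, label each tuple $e$ by $\Psi(s_e)$, using one uniform seed $s\in\{0,1\}^\nu$. In the *null* case, use independent fair bits. No randomized polynomial-time algorithm distinguishes the two cases with advantage greater than $1/3$ for all large $\nu$.

**Theorem 4.** *Under Assumption 4, for every integer $q\ge1$ there is $c_q>0$ such that the following holds. Consider any efficient learner and any of these settings:*

- *(a) MHR valuations, purchase data, and $\beta=1/5$;*
- *(b) MHR valuations, valuation data, and $\beta=1/3$;*
- *(c) regular valuations, either kind of data, and $\beta=0$.*

*For infinitely many $d$, there is an instance on which the learner, given $n=d^q$ observations, has regret at least $c_qn^{-\beta}$ with probability at least $1/2$. The instance has $\zeta=0$, $B=\sqrt d$, and uniform logged prices.*

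The proof is in Appendix E. It hides a rare segment of customers who stop buying just below the price $1/2$. Revenue from all other customers is flat on a window of width $\omega$ above $1/2$. A learner that cannot recognize the segment must either lose it or give everyone a discount, and both choices cost order $\omega$.

This first instance is regular. Making it MHR requires bending the flat part by only $O(\omega^2)$. The change is undetectable with fewer than order $\omega^{-5}$ purchase observations or $\omega^{-3}$ valuations.

Call an exponent $\beta$ *attainable* if, for some constant $C$, a learner has regret at most $Cd^Cn^{-\beta}$ with probability at least $2/3$. This must hold for all $n$ and $d$, on all instances with $\zeta=0$, $B\le d$ and uniform logged prices.

**Corollary 1.** *For MHR valuations, the supremum of the attainable exponents is $1/3$ with purchase data and $2/3$ with valuation data. Under Assumption 4, the suprema for efficient learners are $1/5$ and $1/3$, and no efficient learner attains a positive exponent for regular valuations.*

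*Proof.* Theorem 3 gives the first claim, and Theorem 2 gives the efficient upper bounds. Suppose that an efficient learner attains some $\tilde\beta>\beta$ with constant $C$, in one of the settings of Theorem 4. Choosing $q>C/(\tilde\beta-\beta)$ contradicts that theorem. ∎

## 7 Conclusion and Future Work

Under a monotone hazard rate, a linear optimal pricing policy can be learned efficiently from observational data without estimating demand. Efficiency raises the data requirement for regret $\varepsilon$ from $\varepsilon^{-3}$ to $\varepsilon^{-5}$. Under Assumption 4, no choice of loss function, demand estimator or optimization method avoids this cost in the worst case.

The powers of $d$ in Theorem 2 are large, and we have not tested either method numerically. The optimal dependence on dimension remains open, as do the sharp rates when the seller can experiment adaptively.

## Appendix A. Proof of Lemma 1

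If $p^*=0$, then $r(v)=\min\{v,0\}$ and the claims are immediate. Suppose that $p^*>0$. Since $\log r$ is concave on $(0,\infty)$, revenue is nondecreasing up to $p^*$ and nonincreasing afterwards.

The function $H=-\log S$ is convex and nondecreasing. It is finite on $(-\infty,p^*]$, and it is continuous there because $S$ is left-continuous. Let $\lambda$ be its right derivative, the hazard rate. On $[0,p^*)$,
$$r'(v)=S(v)\,\big(1-v\lambda(v)\big)\ge0.$$
Both factors are nonincreasing and lie in $[0,1]$, and $r'=1$ on the negative axis. This proves concavity and $r'\le1$.

For $v<u<p^*$ with $u>0$, we have $\lambda(v)\le\lambda(u)\le1/u$. Hence $\lambda\le1/p^*$ below $p^*$, and so $S\ge1/e$ there. For $0\le v<p^*$, it follows that $r'(v)\ge(1-v/p^*)/e\ge(p^*-v)/3$. ∎

## Appendix B. Proof of Lemma 3

For purchase data and any bounded $f$, Assumption 1 gives
$$\mathbb E\left[\frac{f(P)\,PY}{\pi_0(P\mid X)}\,\middle|\,X\right]=\int_0^1f(v)\,r(v)\,dv.$$
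Taking $f(v)=K_b(p-v)$ and $f(v)=K_b'(p-v)$ proves the two identities, because the second term of $\ell_b$ accounts for $v<0$. That term contributes a number in $[0,1]$ to $Z_b$. The bounds follow because $|K_b'|=b^{-2}$ on an interval of length $2b$ and is zero elsewhere.

For valuation data, the identities follow from Fubini's theorem. Write
$$v\mathbf 1\{v\le V\}=\min\{v,V\}-V\mathbf 1\{v>V\}.$$
Applying $D_b$ gives $Z_b=Z^+-Z^-$, with $Z^+\in[0,1]$ and $Z^-=VK_b(p-V)\in[0,1/b]$. Thus $|Z_b|\le\max\{1,1/b\}$ and $Z_b^2\le1+Z^-/b$. Finally, $\mathbb E[Z^-\mid X]=\mathbb E[Z^+\mid X]-a+c\le1+c$. ∎

## Appendix C. Proof of Theorem 2

Put $b_0=h\varepsilon$ and $\tau=F/(32d)$. Let $\Theta$ be the ball with center $\theta^*-(b_0/2)e_1$ and radius $b_0/(4B)$. It lies in the initial ellipsoid. Since $\zeta\le b_0/4$ and $X_1=1$, every $\theta\in\Theta$ satisfies
$$p^*(X)-b_0\le\theta'X\le p^*(X)\quad\text{almost surely}.\tag{2}$$

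Call a round *accurate* if $\hat w$ and all $\hat y_{i,\pm}$ are within $\tau$ of their means, and every probe satisfies
$$\|\hat g(\xi)-g(\xi)\|\le\frac{F+\|g(\xi)\|}{32d}.\tag{3}$$

The update in Definition 2 is the standard shallow cut (Grötschel et al. 1988, Chapter 3). The new ellipsoid contains
$$\{\mu+Az:\|z\|\le1,\ u'z\ge-1/(2d)\}.$$
Taking determinants shows that the volume is multiplied by at most $e^{-1/(8(d+1))}$.

Consider a round with $\Theta\subseteq\mathcal E$, and fix $\theta=\mu+Az\in\Theta$. Steps 1–4 show that $u'z\ge-1/(2d)$ if the round is accurate and does not stop. We use $\|\xi\|\le1/(8d)$ and $\|z-\xi\|\le2$ throughout.

**Step 1: The gradient inequality.** Evaluate $a$, $c$ and $m$ with bandwidth $b=h\sigma$, and define
$$\bar m(\xi)=\mathbb E[I\,m(p_\xi)/\sigma],\qquad\bar a(\xi)=\mathbb E[I\,a(p_\xi)],\qquad\bar c(\xi)=\mathbb E[I\,c(p_\xi)].$$
When $I=1$ we have $b\ge b_0$. By (2), part 1 of Lemma 2 then applies with comparison price $\theta'X$. Since $U'(z-\xi)=(\theta'X-p_\xi)/\sigma$, Lemma 3 gives
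$$g(\xi)'(z-\xi)\ge\bar m(\xi)-4h\,\bar a(\xi)+h\,\bar c(\xi).\tag{4}$$

Let $\Gamma_j=\max_{\xi\in\Xi_j}\|g(\xi)\|$ and $N_j=4h\max_{\xi\in\Xi_j}\bar a(\xi)$. For $\xi\in\Xi_j$, inequality (4) implies
$$g(\xi)'(z-\xi)\ge-N_j,\qquad\bar m(\xi)\le2\Gamma_j+N_j,\qquad\bar c(\xi)\le4+2\|g(\xi)\|/h.\tag{5}$$

**Step 2: The smoothing error.** Fix $j<J$ and $\xi\in\Xi_j$. For each $x$, some $\tilde\xi\in\Xi_{j+1}$ has $U'\tilde\xi=-(j+1)\gamma\|U\|_\infty$. Since $U'\xi\ge-j\gamma\|U\|_\infty$ and $\|U\|_\infty\ge1/\sqrt d$, we have $p_\xi-p_{\tilde\xi}\ge\sigma\gamma/\sqrt d$. Part 3 of Lemma 2 and $m\ge0$ give
$$a(p_\xi)\le\frac{\sqrt d}{\gamma}\sum_{\tilde\xi\in\Xi_{j+1}}\frac{m(p_{\tilde\xi})}{\sigma}.$$
Multiply by $4hI$, take expectations, and use (5) and $|\Xi_{j+1}|=2d$. This yields
$$N_j\le\alpha\,(2\Gamma_{j+1}+N_{j+1}),\qquad\text{where }\alpha=\frac{8hd^{3/2}}{\gamma}=\frac1{128d}.$$

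Let $\Phi=\max\{F,\max_j2^{-j}\Gamma_j\}$. We claim that
$$N_j\le8\alpha\,2^j\Phi\qquad\text{for }0\le j\le J.\tag{6}$$
For $j=J$, this holds because $N_J\le4h\le8\alpha$ and $2^JF\ge1$. If it holds at $j+1$, then $N_j\le\alpha(4+16\alpha)2^j\Phi\le8\alpha2^j\Phi$. Downward induction proves the claim.

By (3), the estimation error at level $j$ is at most $2^j\Phi/(16d)$. In particular, $\Phi\le2\max\{F,\hat\Phi\}$.

**Step 3: The cut when $\hat\Phi\ge F$.** Let $\xi\in\Xi_j$ be the selected probe, and write $g=g(\xi)$ and $\hat g=\hat g(\xi)$. Then $2^j\Phi\le2\|\hat g\|$. By (5) and (6),
$$\begin{aligned}
\hat g'z&=g'(z-\xi)+(\hat g-g)'(z-\xi)+\hat g'\xi\\
&\ge-\left(16\alpha+\frac1{4d}+\frac1{8d}\right)\|\hat g\|=-\frac{\|\hat g\|}{2d}.
\end{aligned}$$

**Step 4: The cut when $\hat\Phi<F$.** Now $\Phi\le2F$, so (5) and (6) give $\bar m(0)\le(2+8\alpha)\Phi\le5F$.

Put $T=U'z\in[-1,1]$. By (2), $p^*(X)-\mu'X\ge\sigma T$. Part 2 of Lemma 2 then gives $m(\mu'X)/\sigma\ge\frac13\min\{\sigma,1\}T_+^2$. Hence $\mathbb E[WT_+^2]\le15F$.

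The round did not stop, so $\bar w\ge\varepsilon$. By the Cauchy–Schwarz inequality, for every $i$ and either sign,
$$y_{i,\pm}'z\le\mathbb E[WT_+]\le\sqrt{15F\bar w}\le\frac{\bar w}{16d^2}.$$
On the other hand, the $i$th coordinates of the vectors $y_{i,\pm}$ show that
$$\sum_{i,\pm}\|y_{i,\pm}\|\ge\mathbb E\big[W\|U\|_1\big]\ge\bar w.$$
Since $\tau\le\bar w/(16d^2)$, the selected vector satisfies
$$\|\hat y\|\ge\frac{\bar w}{2d}-\tau\ge\frac{\bar w}{4d},\qquad\hat y'z\le\frac{\bar w}{8d^2}.$$
Again $u'z\ge-1/(2d)$.

**Step 5: Termination and regret.** Accurate rounds therefore preserve $\Theta\subseteq\mathcal E$. By comparing volumes, a run of accurate rounds stops within
$$R=1+\big\lceil8d(d+1)\log(8B^2/b_0)\big\rceil$$
rounds. We halt after $R$ rounds in any case.

At the stopping round, $\mathbb E\min\{\sigma,1\}\le\bar w+\varepsilon\le4\varepsilon$. Also, (2) gives
$$\mu'X-\sigma\le p^*(X)\le\mu'X+\sigma+\varepsilon.$$
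By (1), $\mathrm{Reg}(\hat\pi)\le\mathbb E\min\{1,2\sigma+\varepsilon\}\le9\varepsilon$.

**Step 6: Batch size.** We use the vector Bernstein inequality (Smale and Zhou 2007, Lemma 2). Consider $n_0$ i.i.d. vectors with norm at most $G$ and mean squared norm at most $s^2$. With probability at least $1-2e^{-\Lambda_0}$, their average is within
$$\frac{2G\Lambda_0}{n_0}+\sqrt{\frac{2s^2\Lambda_0}{n_0}}$$
of their mean.

A round has at most $2d(J+2)$ statistics, so we take $\Lambda_0=\log(4d(J+2)R/\delta)$. Condition on earlier batches for which $\Theta\subseteq\mathcal E$. Below, $C$ is a sufficiently large absolute constant.

*Purchase data.* For $\hat g(\xi)$, Lemma 3 gives $G\le2/(\kappa b_0^2)$ and $s^2\le6/(\kappa b_0^3)$. Thus $n_0\ge C\Lambda_0/(\kappa b_0^3\tau^2)$ ensures (3).

*Valuation data.* Lemma 3 and (5) give $G\le1/b_0$ and $s^2\le(6+2\|g\|/h)/b_0$. By the inequality of arithmetic and geometric means, the error is at most
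$$\frac{2\Lambda_0}{b_0n_0}+\sqrt{\frac{12\Lambda_0}{b_0n_0}}+\frac{32d\Lambda_0}{hb_0n_0}+\frac{\|g\|}{32d}.$$
Since $d\tau\le hJ$, taking $n_0\ge CJ\Lambda_0/(b_0\tau^2)$ ensures (3).

Either batch size also suffices for $\hat w$ and $\hat y_{i,\pm}$, whose summands have norm at most one. By a union bound, all rounds are accurate with probability at least $1-\delta$.

Substituting $b_0=2^{-13}\varepsilon/(d^{7/2}J)$ and $\tau=2^{-17}\varepsilon/d^5$ into $n=Rn_0$ gives the stated sample sizes. Each observation is used once, at a cost of $O(d^2J)$ operations including square roots. The analysis of a round applies to any ellipsoid containing $\Theta$, so the usual outward rounding of the update can be used to keep bit lengths polynomial. ∎

## Appendix D. Proof of Theorem 3

**Upper bounds.** We may assume that the claimed rates are at most one. For $b\in[1/n,1]$, take a $(b/B)$-net of the ball of radius $2B$ with at most $(5B^2n)^d$ points. A net point $\theta^\circ$ nearest to $\theta^*-be_1$ satisfies $p^*(X)-2b\le\theta^{\circ\prime}X\le p^*(X)$.

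*Purchase data.* Set $b=(\Lambda/(\kappa n))^{1/3}$. Over the net, maximize the sample mean of
$$\frac{K_b(\theta'X-P)\,PY}{\pi_0(P\mid X)}.$$
This variable and its second moment are both at most $1/(\kappa b)$. By Bernstein's inequality and a union bound, all sample means are within $O(b)$ of their expectations.

By (1), the expectation at $\theta^\circ$ is at least the optimal revenue minus $5b$. For any $\theta$, the expectation is at most the revenue of the policy that subtracts a $K_b$-distributed discount from $\theta'x$ and clips the result. That policy therefore has regret $O(b)$ at the selected parameter.

*Valuation data.* Fix $x$ and $p\in[0,1]$. Let
$$G=p^*\mathbf 1\{p^*\le V\}-p\,\mathbf 1\{p\le V\},\qquad\Delta=\mathbb E[G\mid x].$$
We claim that $\mathbb E[G^2\mid x]\le\mathbb E[|G|\mid x]\le5\sqrt\Delta$. This is trivial if $p^*=0$ or $p=p^*$.

If $p<p^*$, Lemma 1 gives $\Delta\ge(p^*-p)^2/6$. Hence $\mathbb E[|G|\mid x]\le2\mathbb E[G_+\mid x]\le2(p^*-p)\le5\sqrt\Delta$.

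If $p>p^*>0$, write $p=(1+u)p^*$ and $r^*=r(p^*)$. Optimality gives $H(v)-H(p^*)\ge\log(v/p^*)$ for $v>p^*$, where $H=-\log S$. Letting $v\downarrow p^*$ and using convexity gives $S(p)\le S(p^*)e^{-u}$. Therefore
$$\mathbb E[G_-\mid x]\le r^*ue^{-u},\qquad\Delta\ge r^*\big(1-(1+u)e^{-u}\big)\ge\tfrac12r^*u^2e^{-u}.$$
It follows that $\mathbb E[|G|\mid x]\le\Delta+2\sqrt{2\Delta}\le5\sqrt\Delta$, which proves the claim.

Now set $b=1/n$, and maximize the empirical revenue of $\mathrm{clip}(\theta'x)$ over the net. For a policy with regret $\mathcal R$, Jensen's inequality gives $\mathbb EG^2\le5\sqrt{\mathcal R}$. By Bernstein's and Young's inequalities, uniformly over the net, the sample mean of $G$ differs from $\mathcal R$ by at most
$$O\Big(\mathcal R^{1/4}\sqrt{\Lambda/n}+\Lambda/n\Big)\le\mathcal R/2+O\big((\Lambda/n)^{2/3}\big).$$
Comparison with $\theta^\circ$, whose regret is at most $2/n$, proves the upper bound.

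**Lower bounds.** The next lemma is also used in Appendix E.

**Lemma 4.** *Let $\omega\le1/8$. Suppose that two survival functions agree on $[0,\frac12]$, have a common value in $[\frac12,\frac23]$ at $\frac12$, and vanish above $\frac12+\omega$. On $[\frac12,\frac12+\omega]$, suppose that they are absolutely continuous, with hazard rates in $[1,3]$ that differ by at most $t$. Then the Kullback–Leibler divergence is at most $5t^2\omega^3$ for one purchase observation at a uniform price, and at most $13t^2\omega$ for one valuation.*

*Proof.* On the window $[\frac12,\frac12+\omega]$, both functions lie in $[\frac13,\frac23]$ and differ by at most $t\omega$. We bound the divergence by the $\chi^2$ divergence. For a purchase observation, this is at most $\omega(t\omega)^2/(2/9)$.

For a valuation, the densities on the window are at least $1/3$ and differ by at most $2t$. The atoms at $\frac12+\omega$ are at least $1/3$ and differ by at most $t\omega$. The total is at most $12t^2\omega+3t^2\omega^2$. ∎

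Take $X=e_1$, $\omega=n^{-1/3}/60$ and $t\in[8\omega,1]$. Consider the two MHR distributions with hazard rate $1$ on $(0,\frac12)$, hazard rate $2\pm t$ on the window, and all remaining mass at $\frac12+\omega$.

On the window, $S\ge0.4$. The slope $r'=S(1-v\lambda)$ is therefore at least $t/10$ for $\lambda=2-t$, and at most $-t/10$ for $\lambda=2+t$. Hence the two regrets of any policy sum to at least $t\omega/20$.

Choose $t=1$ for purchase data and $t=8\omega$ for valuation data. Apply Lemma 4 with hazard difference $2t$. By Pinsker's inequality, the laws of the two samples are within total variation $0.1$. On one of the instances, the regret is thus at least $t\omega/40$ with probability at least $0.45$. ∎

## Appendix E. Proof of Theorem 4

Apply Assumption 4 with $\nu^{2q+1}$ tuples to obtain $k$ and $\Psi$. The predicate $\Psi$ is necessarily nonconstant. Define constants that depend only on $q$:
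$$L=(k+1)^2,\qquad c_0=\frac1{4(8k)^k},\qquad\rho=\frac1{8k\,(32k)^k},\qquad c_q=\frac{c_0\rho}{3840L}.$$
For seed length $\nu$, set
$$d=1+\nu+\nu^2,\qquad n=d^q,\qquad\omega=\frac1{30\lceil n^\beta\rceil},\qquad w=\frac\omega L.$$

Suppose that, for all large $d$, an efficient learner has regret below $c_qn^{-\beta}$ with probability greater than $1/2$ on every instance in the stated class. Note that $c_qn^{-\beta}\le c_0\rho w/64$. We use this learner to violate Assumption 4.

A context is a subset $x\subseteq\{1,\dots,\nu\}$ of size $2k$. Its feature vector is $(1,\chi,\chi\otimes\chi)$, where $\chi$ is the indicator vector of $x$. This vector has norm at most $\sqrt d$.

In Steps 1–4, fix a seed $s$ with between $\nu/3$ and $2\nu/3$ ones. A uniform seed has this property with probability $1-o(1)$. For large $\nu$, an index drawn uniformly outside any set of at most $2k$ indices has either bit value with probability at least $1/4$. Let $N(x)=s'\chi$.

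**Step 1: Two distributions of contexts.** Call a tuple *retained* if its label differs from $\Psi(0,\dots,0)$. Define two sampling procedures.

- $\mathcal D_1$: take a retained tuple, add $k$ new indices uniformly at random, and forget the order.
- $\mathcal D_2$: draw from $\mathcal D_1$, delete a uniform element, and insert a uniform index from outside the remaining set.

Let $f_1$ and $f_2$ be their densities with respect to a uniform context. Then $f_1(x)$ is the fraction of ordered $k$-tuples within $x$ that would be retained, divided by the overall retention probability. That probability is at least $4^{-k}$. Hence
$$(2k)^{-k}\le f_1(x)\le4^k\qquad\text{whenever }f_1(x)>0.$$
The move that defines $\mathcal D_2$ is a symmetric Markov kernel, so $f_2\le4^k$. In particular,
$$c_0f_2(x)/f_1(x)\le1/4\qquad\text{whenever }f_1(x)>0.\tag{7}$$

Let $\mathcal J\subseteq\{1,\dots,k\}$ be the set of Hamming weights of patterns on which $\Psi$ differs from $\Psi(0,\dots,0)$. Let $j_-$ and $j_+$ be its smallest and largest elements. We have $f_1(x)>0$ exactly when $N(x)\in[j,j+k]$ for some $j\in\mathcal J$. All these intervals contain $k$, so their union is $[j_-,j_++k]$. Define
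$$Q(x)=\big(N(x)-j_-+1\big)\big(j_++k+1-N(x)\big).$$
Then $1\le Q\le L$ on the support of $\mathcal D_1$. One move changes $N$ by at most one, so $Q=0$ on the rest of the support of $\mathcal D_2$.

We have $\mathcal D_1(N=j_-)\ge(2k)^{-k}4^{-2k}$. From such a context, the move replaces a one by a zero with probability at least $1/(8k)$. Therefore
$$\mathcal D_2(Q=0)\ge\rho.\tag{8}$$

**Step 2: A regular instance.** Define two survival functions for $v\ge0$:
$$S^{(1)}(v)=\begin{cases}e^{-v},&v\le\frac12,\\ e^{-1/2}/(2v),&\frac12<v\le\frac12+\omega,\\ 0,&v>\frac12+\omega,\end{cases}\qquad S^{(2)}(v)=e^{-v}\min\Big\{1,\frac{(\frac12-v)_+}{w}\Big\}.$$
With probability $1/(1+c_0w)$, draw $x\sim\mathcal D_1$ and an independent valuation from $S^{(1)}$. Otherwise, draw $x\sim\mathcal D_2$ and an independent valuation from $S^{(2)}$. Call this instance $\mathcal I_{\rm reg}$. Sampling from it requires retained tuples but not the seed.

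We claim that $\mathcal I_{\rm reg}$ is regular and that an optimal price is
$$p^*(x)=\tfrac12+w\,\big(Q(x)-1\big).\tag{9}$$
This function is quadratic in $s'\chi$, and hence linear in the features. Expanding it shows that all coefficients have absolute value at most one. Assumption 3 thus holds with $B=\sqrt d$ and $\zeta=0$.

If $Q(x)=0$, then $S_x=S^{(2)}$, which is log-concave. Its hazard rate is $1$ below $\frac12-w$ and exceeds $1/w$ above that point. Revenue therefore peaks at $\frac12-w$, as (9) requires.

If $Q(x)\ge1$, put $t=c_0f_2(x)/f_1(x)$, which is at most $1/4$ by (7). Bayes' rule gives $S_x=(S^{(1)}+twS^{(2)})/(1+tw)$. This function is continuous on $[0,\frac12+\omega]$ and has hazard rate
$$\lambda_x(v)=\begin{cases}1,&0<v<\frac12-w,\\ 1+\dfrac{t}{1+t(\frac12-v)},&\frac12-w<v<\frac12,\\ 1/v,&\frac12<v<\frac12+\omega.\end{cases}$$
Below $\frac12$, the hazard rate is nondecreasing and at most $5/4$, so $1/S_x$ is convex there. At $\frac12$, the slope of $1/S_x$ jumps upward. The function is then linear on the window $[\frac12,\frac12+\omega]$ and infinite beyond it, so $S_x$ is regular. Revenue rises until $\frac12$ and is constant on the window, which contains the price (9). This proves the claim.

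**Step 3: A nearby MHR instance.** Keep the distribution of contexts. For each $x$ with $Q(x)\ge1$, replace the hazard rate $1/v$ on the window by the constant $1/p^*(x)$, and put the remaining mass at $\frac12+\omega$. Call the result $\mathcal I_{\rm mhr}$.

Since $1/p^*(x)>5/4$, every survival function is now log-concave. Revenue on the window is proportional to $ve^{-v/p^*(x)}$, so (9) is still the optimal price.

The old and new hazard rates lie in $[1,3]$ and differ by at most $4\omega$. Also, $S_x(\frac12)=e^{-1/2}/(1+tw)\in[\frac12,\frac23]$. By Lemma 4, the divergence between $n$ observations from the two instances is at most $80n\omega^5$ in setting (a), and at most $208n\omega^3$ in setting (b). Both are below $0.008$. By Pinsker's inequality, the total variation distance is below $0.07$.

**Step 4: A good policy separates $\mathcal D_1$ from $\mathcal D_2$.** Call a price *low* if it is at most $\frac12-\frac w2$. Two facts hold in both instances.

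- If $Q\ge1$, then $r'=S(1-v\lambda)\ge\frac12\cdot\frac38$ on $(0,\frac12)$. A low price therefore loses at least $w/16$.
- If $Q=0$, a price that is not low earns at most $\frac14e^{-(1/2-w)}$, while the optimum is $(\frac12-w)e^{-(1/2-w)}$. Such a price loses at least $1/16$.

The distribution of contexts is at least $\frac12(\mathcal D_1+c_0w\mathcal D_2)$ as a measure. Including any randomness of the policy in the probabilities, we obtain
$$\mathrm{Reg}(\pi)\ge\frac{c_0w}{32}\Big[\mathcal D_1(\pi\text{ is low})+\mathcal D_2(Q=0,\ \pi\text{ is not low})\Big].$$
By (8), any policy with regret below $c_0\rho w/64$ satisfies
$$\mathcal D_2(\pi\text{ is low})-\mathcal D_1(\pi\text{ is low})\ge\rho/2.\tag{10}$$

**Step 5: The distinguisher.** Given the labeled tuples, generate $n$ observations by the procedure of Step 2, using a new retained tuple each time. For purchase data, also draw a uniform price and record the purchase decision. Run the learner to obtain a policy $\pi$, using a default output if a time bound is exceeded.

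Next, draw $\nu$ fresh contexts from each of $\mathcal D_1$ and $\mathcal D_2$. Answer "planted" if the empirical version of the left side of (10) is at least $\rho/4$.

In both the planted and null cases, the required $n+2\nu=O(\nu^{2q})$ retained tuples are available with probability $1-o(1)$. Real numbers can be generated to as many bits as the learner reads, at a total variation cost of $o(1)$. The procedure runs in polynomial time.

*Null case.* Retained tuples are uniform, so both procedures produce uniform contexts. The test contexts are independent of $\pi$. By Hoeffding's inequality, the answer is "planted" with probability $o(1)$.

*Planted case.* The training data come from $\mathcal I_{\rm reg}$. In setting (c), Step 4 shows that (10) holds with probability greater than $1/2$. In settings (a) and (b), it would hold with probability greater than $1/2$ on data from $\mathcal I_{\rm mhr}$. By Step 3, it holds with probability greater than $0.43$ on the actual data. Hoeffding's inequality then shows that the answer is "planted" with probability at least $0.43-o(1)$.

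The advantage exceeds $1/3$ for all large $\nu$, which contradicts Assumption 4. ∎
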